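\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\EE}{\mathbb E}
\newcommand{\bd}{\mathbf d}
\newcommand{\one}{\mathbf 1^{\top}}
\newcommand{\clip}[1]{[#1]_0^{\bar v}}
\newcommand{\on}{\mathrm{on}}
\newcommand{\off}{\mathrm{off}}

\begin{document}

\title{A Short Proof of the Procrastination Threshold Policy under Net Energy Metering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Jeon, Tong, and Zhao on the joint scheduling of electric vehicle charging and flexible consumption under net energy metering. The model is theirs: one vehicle with a deadline, separable concave utility, independent renewable outputs of finite mean, an ordered peak/off-peak tariff, and a linear penalty on unmet charging that exceeds the retail rates. The proof rests on one identity, which splits the Bellman objective at an arbitrary price into a consumption term, a charging term, and a meter term. Prices between the sell rate and the retail rate give the three-zone optimal policy. Prices at or beyond these rates give the procrastination thresholds and their recursion. The argument needs no Karush--Kuhn--Tucker systems, slope bounds on the value function, differentiability, or strict concavity.
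\end{abstract}

\section{Introduction}
We revisit the scheduling problem of a household that charges an electric vehicle (EV), runs flexible appliances, and owns a behind-the-meter distributed energy resource (DER). Under net energy metering (NEM), the household pays a retail rate for net imports and receives a lower sell rate for net exports. The charging deadline couples the decisions over time, so the problem is a stochastic dynamic program with continuous states and actions.

Jeon, Tong, and Zhao \cite{jtz22} solved this problem for independent DER outputs, a time-of-use (TOU) tariff, and a high penalty on unmet charging. Their main theorem divides the DER axis into a net-consuming, a net-zero, and a net-producing zone. In the two outer zones, the EV is charged only to the extent that its remaining demand exceeds a \emph{procrastination threshold}. Two companion results identify these thresholds. Our purpose is to prove all three results by one elementary argument.

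\subsection{Related works}
The proof in \cite{jtz22} imports the EV-free theorem of Alahmed and Tong \cite{nemx}, bounds the slopes of the value function by induction, and establishes concavity. It then splits the Bellman equation into three constrained programs and checks the Karush--Kuhn--Tucker (KKT) conditions of each. The threshold values take another induction, which expands an expectation over the three zones. The threshold recursion takes a limiting argument on subdifferentials. The sequel \cite{jtz23} adds storage and refers to \cite{jtz22} for this theorem.

Later work varies the model. Markovian DER and convex penalties are treated in \cite{jtz25}. Communities with several EVs under a time-invariant tariff are treated in \cite{jtz26a}, by an interchange argument, and in \cite{jtz26b}. The proof in \cite{jtz26b} is the closest to ours. It writes the NEM payment as the maximum of two linear functions, an observation that also underlies our treatment of the outer zones. It then relies on a four-part inductive lemma, consisting of concavity and three slope bounds, and leaves the net-zero allocation to the Bellman equation. We do not reprove these extensions. Our comparison is with the proofs in \cite{jtz22} and \cite{jtz26b}; we have not examined the appendices of \cite{jtz25,jtz26a}.

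The tools we use are classical. Certifying optimality by a price is Lagrangian sufficiency \cite{everett}, used for storage control in \cite{cruise}. A price that clears the net-zero zone appears for static NEM problems in \cite{nemx,dnem}. Moving toward a target as far as capacity allows is the modified base-stock rule \cite{fz}. Our threshold step adapts the fact that maximizers add under sup-convolution \cite{rock}.

\subsection{Summary of results and contributions}
The structural results are due to \cite{jtz22}, and we keep their numbering. Our contribution is the proof, given under the assumptions of Sec.~\ref{sec:assume}.
\begin{itemize}
\item We obtain the three-zone policy (Theorem~\ref{thm:zones}) from the identity \eqref{eq:split} by exhibiting an action that maximizes all of its terms at once. One scalar price replaces the three KKT systems. The EV-free theorem is not used.
\item We obtain every threshold formula (Proposition~\ref{prop:rec} and Theorem~\ref{thm:thr}) from the same identity, through a single one-step rule (Proposition~\ref{prop:shift}). This rule replaces the slope bounds, the expansion over zones, and the limiting argument. Its proof uses neither Theorem~\ref{thm:zones} nor concavity.
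\item Kinks, ties, and atoms in the DER distribution require no separate cases.
\end{itemize}

We write $\clip{x}:=\min\{\bar v,\max\{x,0\}\}$ and set vectors in boldface. All proofs are in the Appendix. Apart from elementary analysis and the Bellman principle, they use two textbook facts \cite{rock}. Maximizing a jointly concave function over some of its variables, on a convex set, preserves concavity. A finite concave function on an interval has a supporting line at each interior point.

\section{Problem Formulation}
We recall the model of \cite{jtz22}. The decision intervals are $t\in\mathcal T=\{0,\dots,T-1\}$, and $T$ is the charging deadline.

\subsection{EV charging and consumption model}
In interval $t$, the household observes its remaining charging demand $y_t\ge0$ and its DER output $r_t$. It then picks a charge $v_t$ and a consumption vector $\bd_t$ from the box
\[
\mathcal U(y_t):=[0,\min\{y_t,\bar v\}]\times\prod_{i=1}^K[0,\bar d^{(i)}].
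\]
With the charging efficiency normalized to one, $y_{t+1}=y_t-v_t$. The utility of consumption is $U_t(\bd)=\sum_iU_t^{(i)}(d^{(i)})$, and the net consumption is $z_t=v_t+\one\bd_t-r_t$.

\subsection{NEM TOU tariff model}
With retail rate $\pi_t^+$ and sell rate $\pi_t^-$, the payment is
\[
P_t(z)=\begin{cases}\pi_t^+z,&z\ge0,\\ \pi_t^-z,&z<0.\end{cases}
\]
A fixed charge would not change any decision and is omitted. The horizon consists of three consecutive, possibly empty, periods $\mathcal T_{\off,1}$, $\mathcal T_{\on}$, $\mathcal T_{\off,2}$. The rates are $\pi_{\on}^\pm$ in the middle period and $\pi_{\off}^\pm$ in the other two.

\subsection{EV charging and consumption co-optimization}
The household maximizes
\[
\EE\Big[\sum_{t\in\mathcal T}\big(U_t(\bd_t)-P_t(z_t)\big)-\gamma y_T\Big].
\]
Starting from $\bar V_T(y):=-\gamma y$, the Bellman equation is
\begin{align}
J_t&:=U_t(\bd)-P_t(v+\one\bd-r)+\bar V_{t+1}(y-v),\notag\\
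V_t(y,r)&:=\max_{(v,\bd)\in\mathcal U(y)}J_t,\qquad
\bar V_t(y):=\EE[V_t(y,r_t)].\label{eq:dp}
\end{align}
An action is \emph{optimal} if it attains this maximum. We define the value functions for all $y\ge0$. Since $y_t$ never increases, this does not affect their values up to the initial request $y_0$.

\subsection{Model assumptions}\label{sec:assume}
\begin{itemize}
\item[A1.] $\pi_{\off}^-<\pi_{\on}^-<\pi_{\off}^+<\pi_{\on}^+<\gamma$.
\item[A2.] The $r_t$ are independent, and $\EE|r_t|<\infty$.
\item[A3.] Each $U_t^{(i)}$ is concave and continuous on $[0,\bar d^{(i)}]$.
\end{itemize}
These are the assumptions of \cite{jtz22}, except that we drop differentiability and state the integrability that makes the objective finite.

\section{Optimal EV Owner Decision}
The policy is expressed through two sets. For a price $p<\gamma$, let
\begin{align*}
l_t^{(i)}(p)&:=\operatorname*{arg\,max}_{0\le d\le\bar d^{(i)}}\{U_t^{(i)}(d)-pd\},\\
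w_t(p)&:=\operatorname*{arg\,max}_{y\ge0}\{\bar V_t(y)+py\},
\end{align*}
and put $\mathbf l_t(p):=\prod_il_t^{(i)}(p)$. Both sets are nonempty compact intervals, by A3 and Proposition~\ref{prop:reg}.

They are the inverse marginal values used in \cite{jtz22}. If the marginal utility $L_t^{(i)}$ is invertible, then $l_t^{(i)}(p)$ is the point $(L_t^{(i)})^{-1}(p)$ clipped to $[0,\bar d^{(i)}]$. If $h_t:=\partial\bar V_t$ is the superdifferential on $[0,\infty)$, then $w_t(p)=h_t^{-1}(-p)$ by definition.

\subsection{Optimal EV charging policy and consumption policy}
Define the procrastination thresholds
\begin{equation}\label{eq:thr}
\tau_t:=\max w_{t+1}(\pi_t^+),\qquad \delta_t:=\min w_{t+1}(\pi_t^-).
\end{equation}
Fix any $\bd_t^\pm\in\mathbf l_t(\pi_t^\pm)$, and set
\begin{gather*}
v_t^+(y):=\clip{y-\tau_t},\qquad v_t^-(y):=\clip{y-\delta_t},\\
\Delta_t^\pm(y):=v_t^\pm(y)+\one\bd_t^\pm .
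\end{gather*}

\begin{theorem}[Optimal net consumption]\label{thm:zones}
Assume A1--A3, and let $t\in\mathcal T$ and $y_t\ge0$. Then $\Delta_t^+(y_t)\le\Delta_t^-(y_t)$, and the following action $(v_t^*,\bd_t^*)$ is optimal.
\begin{enumerate}
\item If $r_t<\Delta_t^+(y_t)$, take $(v_t^+(y_t),\bd_t^+)$.
\item If $r_t>\Delta_t^-(y_t)$, take $(v_t^-(y_t),\bd_t^-)$.
\item Otherwise, take any solution of
\begin{equation}\label{eq:zero}
\begin{gathered}
\bd_t^*\in\mathbf l_t(\nu),\quad v_t^*=\clip{y_t-\theta},\quad\theta\in w_{t+1}(\nu),\\
v_t^*+\one\bd_t^*=r_t,\quad\nu\in[\pi_t^-,\pi_t^+].
\end{gathered}
\end{equation}
A solution exists.
\end{enumerate}
The resulting net consumption is
\[
z_t^*=\begin{cases}
\Delta_t^+(y_t)-r_t,&r_t<\Delta_t^+(y_t),\\
0,&\Delta_t^+(y_t)\le r_t\le\Delta_t^-(y_t),\\
\Delta_t^-(y_t)-r_t,&r_t>\Delta_t^-(y_t).
\end{cases}
\]
The optimal action is unique if $\mathbf l_t(p)$ and $w_{t+1}(p)$ are singletons, where $p=\pi_t^+,\pi_t^-,\nu$ in the respective cases.
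\end{theorem}

In every zone, the appliances and the EV act as if they faced one linear price. That price is the retail rate when the household imports, the sell rate when it exports, and a clearing price $\nu$ in between.\footnote{For a Borel policy, take the lexicographically smallest action in case~3. By the proof, the actions in that case are exactly the maximizers in \eqref{eq:dp} with $z=0$. These form a closed subset of the state--action space with compact sections.}

\subsection{Computation of procrastination thresholds}
\begin{proposition}[Threshold recursion]\label{prop:rec}
Under A1--A3, if $t$ and $t+1$ lie in the same period, then
\[
\tau_t=\tau_{t+1}+\bar v,\qquad\delta_t=\delta_{t+1}.
\]
\end{proposition}

\begin{theorem}[Threshold values]\label{thm:thr}
Under A1--A3:
\begin{enumerate}
\item $\tau_t=(T-t-1)\bar v$ for $t\in\mathcal T_{\on}\cup\mathcal T_{\off,2}$.
\item $-\pi_{\off}^+\in h_{t+1}(\tau_t)$ for $t\in\mathcal T_{\off,1}$.
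\item $\delta_t=0$ for $t\in\mathcal T_{\off,1}\cup\mathcal T_{\off,2}$, and also for $t\in\mathcal T_{\on}$ if $\mathcal T_{\off,2}=\emptyset$.
\item $-\pi_{\on}^-\in h_{t+1}(\delta_t)$ for $t\in\mathcal T_{\on}$ if $\mathcal T_{\off,2}\ne\emptyset$.
\end{enumerate}
\end{theorem}

Thus at most two thresholds depend on the DER distribution, and the others follow from them or are explicit. Items 2 and 4 are written as equations in the statement of \cite{jtz22} and as inclusions in its proof. Inclusions are needed because $\bar V_{t+1}$ can have kinks.

\section{An Example with Ties}
The following example explains why Theorem~\ref{thm:zones} describes \emph{an} optimal action and treats $h_{t+1}^{-1}$ as a set. Take two off-peak intervals with rates $\pi^\pm$ and no appliances. Let $\bar v=y_0=1$, $r_0\in(0,1)$, and $r_1=0$.

Then $\bar V_1$ has slope $-\pi^+$ on $[0,1]$ and slope $-\gamma$ beyond. Hence $w_1(\pi^+)=[0,1]$, and $w_1(p)=\{0\}$ for $p<\pi^+$. The only solution of \eqref{eq:zero} is $\nu=\pi^+$, $\theta=1-r_0$, $v_0^*=r_0$, so no fixed selection from $w_1$ works for all $r_0$. Moreover, every $v_0\in[r_0,1]$ has the same cost $\pi^+(1-r_0)$, so the optimal action is not unique.

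\section{Conclusion}
Under A1--A3, both the zones and the thresholds of the procrastination policy follow from the shape of the function $pz-P_t(z)$. It peaks at zero when $p$ lies between the two rates, which gives the zones. It is monotone when $p$ is at or beyond either rate, which gives the thresholds.

The proofs of Theorem~\ref{thm:zones} and Propositions~\ref{prop:rec}--\ref{prop:shift} need only $\pi_t^-<\pi_t^+<\gamma$ from A1, so they apply to any deterministic rate sequence with this property. The ordering of peak and off-peak rates enters only when Theorem~\ref{thm:thr} compares present rates with future ones.

\appendices
\section{Proofs}
Assume A1--A3 throughout. Let $z=v+\one\bd-r$, and for a price $p$ define
\begin{align*}
H_p(\bd)&:=U_t(\bd)-p\,\one\bd&&\text{(consumption)},\\
W_p(u)&:=\bar V_{t+1}(u)+pu&&\text{(charging)},\\
M_p(z)&:=pz-P_t(z)&&\text{(meter)}.
\end{align*}
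The terms in $p$ cancel on the right side of
\begin{equation}\label{eq:split}
J_t=H_p(\bd)+W_p(y-v)+M_p(z)+p(r-y),
\end{equation}
so this is an identity. The maximizers of $H_p$ and $W_p$ are $\mathbf l_t(p)$ and $w_{t+1}(p)$. The continuous function $M_p$ has slope $p-\pi_t^-$ for $z<0$ and slope $p-\pi_t^+$ for $z>0$.

\subsection{Propositions used in the proofs}
The first proposition is the usual regularity of a concave dynamic program.

\begin{proposition}\label{prop:reg}
Each $\bar V_t$ is finite, continuous, and concave on $[0,\infty)$, and $\bar V_t(y)+\gamma y$ is bounded above. Hence $w_t(p)$ is a nonempty compact interval for $p<\gamma$.
\end{proposition}
\begin{proof}
The four properties hold at $T$. Suppose they hold at $t+1$. Since $P_t$ is convex, $J_t$ is continuous and jointly concave in $(y,v,\bd)$. The constraints are linear, and the box $\mathcal U(y)$ varies continuously with $y$. So $V_t$ is continuous, and concave in $y$. As actions are bounded and $P_t$ is Lipschitz, there is a constant $C$ with
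\begin{gather*}
V_t(y,r)+\gamma y\le C(1+|r|),\\
|V_t(y,r)-V_t(y,0)|\le C|r|.
\end{gather*}
By A2 and dominated convergence, the four properties pass to $\bar V_t$. Finally, for $p<\gamma$, $\bar V_t(y)+py\to-\infty$ as $y\to\infty$.
\end{proof}

\begin{proposition}[One-step rule]\label{prop:shift}
Let $t\in\mathcal T$ and $p<\gamma$.
\begin{enumerate}
\item[(a)] If $p\ge\pi_t^+$, then $\max w_t(p)=\max w_{t+1}(p)+\bar v$.
\item[(b)] If $p\le\pi_t^-$, then $\min w_t(p)=\min w_{t+1}(p)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Fix $r$. For $v\in[0,\bar v]$, let
\[
G(v):=\max_{\bd}\{H_p(\bd)+M_p(v+\one\bd-r)\}+pr,
\]
which does not depend on $y$. By \eqref{eq:split},
\begin{equation}\label{eq:conv}
V_t(y,r)+py=\max_{0\le v\le\min\{y,\bar v\}}\{G(v)+W_p(y-v)\}.
\end{equation}

(a) Here $M_p$, and therefore $G$, is nondecreasing. Let $\theta=\max w_{t+1}(p)$. Then \eqref{eq:conv} is at most $G(\bar v)+W_p(\theta)$. Equality holds at $y=\theta+\bar v$, with $v=\bar v$. The inequality is strict for $y>\theta+\bar v$, because then $y-v>\theta$.

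(b) Here $M_p$, and therefore $G$, is nonincreasing. Let $\theta=\min w_{t+1}(p)$. Then \eqref{eq:conv} is at most $G(0)+W_p(\theta)$. Equality holds at $y=\theta$, with $v=0$. The inequality is strict for $y<\theta$, because then $y-v<\theta$.

So the largest maximizer of $V_t(y,r)+py$ in (a), and the smallest in (b), is the same point for every $r$. Taking expectations proves both claims.
\end{proof}

\subsection{Proof of Theorem \ref{thm:zones}}
\begin{proof}
Fix $t,y,r$ and drop them from the notation where convenient. An action $a=(v,\bd)\in\mathcal U(y)$ has load $q(a):=v+\one\bd$ and benefit $B(a):=U_t(\bd)+\bar V_{t+1}(y-v)$. Call $a$ a \emph{response} to $p$ if it maximizes
\[
B(a)-pq(a)=H_p(\bd)+W_p(y-v)-py
\]
over $\mathcal U(y)$. By \eqref{eq:split}, \emph{a response to $p$ is optimal whenever its net consumption maximizes $M_p$ over $\mathbb R$.}

For $p<\gamma$, the concave function $W_p$ increases strictly to the left of $w_{t+1}(p)$ and decreases strictly to its right. Its maximizers over the feasible range $[\max\{y-\bar v,0\},y]$ of $y-v$ are therefore the projections of the points of $w_{t+1}(p)$ onto that range. So the responses to $p$ are exactly the actions
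\begin{equation}\label{eq:resp}
\bd\in\mathbf l_t(p),\quad v=\clip{y-\theta},\quad\theta\in w_{t+1}(p).
\end{equation}
In particular, $(v^\pm,\bd^\pm)$ is a response to $\pi^\pm$ with load $\Delta^\pm$. If $a,a'$ are responses to any two prices $p,p'$, adding their defining inequalities gives
\begin{equation}\label{eq:law}
(p-p')\big(q(a)-q(a')\big)\le0.
\end{equation}
Hence $\Delta^+\le\Delta^-$.

If $r\le\Delta^+$, the response $(v^+,\bd^+)$ has $z\ge0$, and every such $z$ maximizes $M_{\pi^+}$. If $r\ge\Delta^-$, the response $(v^-,\bd^-)$ has $z\le0$, and every such $z$ maximizes $M_{\pi^-}$. This proves cases 1 and 2, and it solves \eqref{eq:zero} when $r=\Delta^\pm$.

Any solution of \eqref{eq:zero} is a response to $\nu\in[\pi^-,\pi^+]$ with $z=0$. Since $0$ maximizes $M_\nu$, it is optimal. It remains to find one when $\Delta^+<r<\Delta^-$. The function
\[
F(x):=\max\{B(a):a\in\mathcal U(y),\ q(a)=x\}
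\]
is finite and concave on the interval of feasible loads, and $r$ is interior to that interval. Let $\nu$ be the slope of a supporting line at $r$, so that $r$ maximizes $F(x)-\nu x$. An action attaining $F(r)$ is then a response to $\nu$ with load $r$. Comparing it with $(v^\pm,\bd^\pm)$ in \eqref{eq:law} gives $\pi^-\le\nu\le\pi^+$. By \eqref{eq:resp}, it solves \eqref{eq:zero}.

The formula for $z^*$ is now immediate. In each case one action maximizes all terms of \eqref{eq:split} at once, so every optimal action must do so and is a response to the same price. The uniqueness claim follows from \eqref{eq:resp}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:thr}}
\begin{proof}
Items 2 and 4 restate \eqref{eq:thr}. For the others, note that $w_T(p)=\{0\}$ for $p<\gamma$.

In item 1, $p=\pi_t^+$ satisfies $p\ge\pi_s^+$ for all $s>t$. Applying Proposition~\ref{prop:shift}(a) at $s=T-1,\dots,t+1$ gives $\tau_t=(T-t-1)\bar v$.

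In item 3, $p=\pi_t^-$ satisfies $p\le\pi_s^-$ for all $s>t$. Applying Proposition~\ref{prop:shift}(b) in the same way gives $\delta_t=0$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:rec}}
\begin{proof}
Apply Proposition~\ref{prop:shift} at $t+1$, with $p=\pi_t^+=\pi_{t+1}^+$ in (a) and $p=\pi_t^-=\pi_{t+1}^-$ in (b).
\end{proof}

\subsection{Two further properties}
Two properties noted in \cite{jtz22} outside its theorem statements also follow. Neither was used above. Since $B-pq$ is a sum of concave functions of one coordinate each, the responses to a price form a box, and \eqref{eq:law} holds for each coordinate separately.

\emph{Feasible requests are completed.} By Proposition~\ref{prop:shift}(a), $\max w_{t+1}(\pi_{\on}^+)=(T-t-1)\bar v$. Every optimal action responds to a price at most $\pi_{\on}^+$, so it has $v_t\ge\clip{y_t-(T-t-1)\bar v}$. Thus $y_t\le(T-t)\bar v$ implies $y_{t+1}\le(T-t-1)\bar v$, and $y_0\le T\bar v$ implies $y_T=0$.

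\emph{The action can be chosen nondecreasing in $r_t$.} Take $\bd_t^+$ least and $\bd_t^-$ greatest. The actions in cases 1 and 2 are then the least response to $\pi_t^+$ and the greatest response to $\pi_t^-$. In case 3, choose the point of load $r_t$ on the segment joining the least and greatest responses to $\nu$. By \eqref{eq:law}, a larger $r_t$ has either the same $\nu$, which moves the action up the same segment, or a lower $\nu$, which lowers no coordinate.

\end{document}
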